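# What Strategy Logic Can Express

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines the expressive power of Strategy Logic (SL) over concurrent game structures, with perfect information and perfect recall. We reduce a game tree to a *skeleton*, which keeps the nodes where choices have an observable effect and records the rest by first-order types of some rank. SL defines exactly the properties of skeletons that are definable in monadic second-order logic with quantifiers over strategies.

Over any fixed finite set of actions, it is decidable whether a regular property is definable in SL, and whether SL separates two regular properties. For sentences of the alternating-time μ-calculus, definability in SL is decidable with no bound on the actions.

These results also situate Updatable Strategy Logic (USL), interpreted with multi-strategies. Every μ-calculus property that USL expresses, such as sustainable control, is already expressible in SL. Over a fixed finite set of actions, USL adds only a sensitivity to the number of copies of an action.

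## 1 Introduction

Multi-agent logics have given strategies an increasingly explicit status. ATL and ATL\* [1] quantify over them implicitly. Strategy Logic (SL [4, 17]) names them by variables and binds them to agents. Updatable Strategy Logic (USL [2, 3]) lets an agent refine her strategy instead of replacing it. Such logics are usually compared through examples.

For the classical temporal logics much more is known. LTL is first-order logic (FO) on words, and one can decide whether a regular language is definable in it [8, 13]. CTL\* and the μ-calculus are the bisimulation-invariant fragments of monadic path logic and of monadic second-order logic (MSO) [16, 12]. To our knowledge, no result of this kind is available for SL.

Let us start from *sustainable control*, the property that motivates USL in the work of Chareton, Brunel and Chemouil [2]:

$$\psi_1:=\langle\!\langle x\rangle\!\rangle(a\triangleright x)\,\mathbf G\big(\langle\!\langle y\rangle\!\rangle(a\triangleright y)\mathbf X p\wedge\langle\!\langle y\rangle\!\rangle(a\triangleright y)\mathbf X\neg p\big).$$

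Agent $a$ can decide whether $p$ holds next, and she keeps this capability however often she uses it. Write $\langle a\rangle\varphi$ for "$a$ can force $\varphi$ in one step", and $\mathrm{ctl}(\varphi)$ for $\langle a\rangle(p\wedge\varphi)\wedge\langle a\rangle(\neg p\wedge\varphi)$. With multi-strategies, $\psi_1$ is equivalent to the following formula of the alternating-time μ-calculus (AMC [1]):

$$\psi_2:=\nu Z.\,\mathrm{ctl}(Z).$$

SL has neither refinement nor fixed points. However, every node in $Z$ offers a visible choice, and two strategy profiles $\bar y,\bar z$ can use that choice to store one bit. Let $\mathrm{in}:=(\bar y)\mathbf Xp\wedge(\bar z)\mathbf X\neg p$. This formula can define any set of nodes that have both a $p$-child and a $\neg p$-child: outside the set, let $\bar y$ and $\bar z$ agree. So $\psi_2$ is equivalent to the SL sentence

$$\psi_3:=\langle\!\langle\bar y\rangle\!\rangle\langle\!\langle\bar z\rangle\!\rangle\big(\mathrm{in}\wedge\mathbf{AG}(\mathrm{in}\to\mathrm{ctl}(\mathrm{in}))\big).$$

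With two such sets, SL expresses $\psi_4:=\nu Z.\,q\wedge\mathrm{ctl}(\mathrm{ctl}(Z))$, which counts modulo two. Yet it cannot say that $q$ holds at every even position, since on a single path it reduces to LTL [23].

Where, then, does the border lie? We show that SL has the power of MSO where choices are observable, and that of FO elsewhere. This gives the following results.

- Over arbitrary concurrent game structures, SL is equivalent to a monadic second-order logic on skeletons (Theorem 1).
- Over a fixed finite set of actions, definability and separability of regular properties in SL are decidable (Theorem 2). The quantifier alternation hierarchy of SL then collapses (Corollary 1).
- USL and SL express no different AMC properties beyond those of SL: an AMC property definable in USL is definable in SL. Over a fixed finite set of actions, a USL sentence is equivalent to an SL sentence iff it ignores the duplication of actions (Theorem 3).
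- With no bound on the actions, it is decidable whether an AMC sentence is equivalent to an SL sentence (Theorem 4).

The main obstacle to decidability is that a tree may branch at every node while FO sees no difference between its paths. We handle such trees by extending Henckell's theorem on aperiodic pointlike sets [10] to monotone maps, and then to parity tree automata.

Section 2 gives the definitions and Sect. 3 compares SL with MSO. Sections 4 and 5 give the decision procedure. Section 6 treats USL and AMC.

## 2 Syntax and semantics

We fix a finite non-empty set $Ag$ of agents and a finite set $At$ of propositions, and put $\Sigma=2^{At}$.

**Definition 1.** A *concurrent game structure* (CGS) consists of:

- a countable non-empty set $Ac$ of actions, with set of *decisions* $Dc=Ac^{Ag}$;
- a countable set $M$ of states, with an initial state and a labelling $\ell:M\to\Sigma$;
- a transition function $\delta:M\times Dc\to M$.

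The finite sequences of states that can be followed from the initial state form a *game tree*, which is itself a CGS. Sentences are evaluated at its root, and a *property* is a class of game trees. Several decisions may lead to the same child. Paths are infinite, and the *trace* of a path is its sequence of labels.

**Definition 2 (SL [17]).** Formulas are given by

$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathbf X\varphi\mid\varphi\,\mathbf U\,\varphi\mid\langle\!\langle x\rangle\!\rangle\varphi\mid(a,x)\varphi.$$

A *strategy* maps nodes to actions, and a *context* gives strategies to variables and agents. The quantifier $\langle\!\langle x\rangle\!\rangle$ chooses a strategy for $x$. The binder $(a,x)$ gives that strategy to $a$. The temporal operators are evaluated along the *outcome*, the unique path from the current node that follows the strategies of the agents. In a *sentence*, all variables are quantified and all agents are bound at every temporal operator.

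We use $\mathbf F$, $\mathbf G$ and the universal quantifier $[\![x]\!]$ as usual. A *profile* $\bar x$ lists one variable for each agent, and $(\bar x)$ binds all agents accordingly. We write $\mathbf A\varphi$ for $[\![\bar z]\!](\bar z)\varphi$ with $\bar z$ fresh, and $\mathbf E\varphi$ for $\neg\mathbf A\neg\varphi$.

For USL we take the syntax and the priority rule of [2]. We interpret it on CGSs with multi-strategies, following the approach of [3].

**Definition 3 (USL).** State formulas and path formulas are given by

$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\!\langle x\rangle\!\rangle\varphi\mid(A\triangleright x)\psi\mid(A\ntriangleright x)\psi,\qquad \psi::=\varphi\mid\neg\psi\mid\psi\wedge\psi\mid\mathbf X\psi\mid\psi\,\mathbf U\,\psi,$$

where $A\subseteq Ag$. Variables range over *multi-strategies*, which map nodes to non-empty sets of actions. A context consists of their values and of a *commitment*, a finite sequence of pairs $(A,x)$ that is initially empty.

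The decisions *allowed* at a node are obtained from $Dc$ by reading the commitment from left to right. The pair $(A,x)$ keeps the decisions in which every agent of $A$ plays an action permitted by $x$. It is skipped if no decision would remain. The *outcomes* are the paths that follow allowed decisions.

The binder $(A\triangleright x)$ appends $(A,x)$ to the commitment. The unbinder $(A\ntriangleright x)$ removes the agents of $A$ from all pairs with variable $x$. Both then require $\psi$ on all outcomes.

AMC is the μ-calculus with modalities $\langle A\rangle\varphi$, meaning that some joint action of $A$ leads to a child satisfying $\varphi$ whatever the other agents play.

Two words are *$k$-equivalent*, written $\equiv_k$, if they satisfy the same sentences of FO$[<]$ of quantifier rank at most $k$. We always take $k\ge1$. The classes are called *$k$-types*. We write $\mathit{Fin}_k$ for the types of non-empty finite words over $\Sigma$, and $\mathit{Inf}_k$ for those of infinite words. We use the following classical facts [8, 13, 22].

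- **(T1)** There are finitely many $k$-types, and each is FO-definable. The relation $\equiv_k$ is preserved by finite and infinite concatenation, and $u^n\equiv_k u^{n+1}$ for $n\ge2^k$. Each type in $\mathit{Inf}_k$ contains an ultimately periodic word.
- **(T2)** Every FO-definable set of infinite words is, effectively, definable in LTL.
- **(T3)** If $U,V$ are FO-definable sets of non-empty finite words and $VV\subseteq V$, then $V^\omega$ and $UV^\omega$ are FO-definable.

## 3 Comparison with MSO

In this section the set of actions is arbitrary.

**Definition 4.** A node $v$ is *$k$-flat* if, for every node $w$ at or below $v$, all paths from $w$ have $k$-equivalent traces. The *type* of $v$ is then the $k$-type of its traces. A game tree is $k$-flat if its root is.

**Definition 5 (Skeletons).** A *$k$-skeleton* $S$ over $Ac$ consists of a rooted tree $V$, a labelling $\lambda:V\to\mathit{Fin}_k$ and a map $\delta:V\times Dc\to V\cup\mathit{Inf}_k$. Each $\delta(v,d)$ is either a child of $v$ or a type, called an *exit*. Every child of $v$ is of the form $\delta(v,d)$.

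An *expansion* of $S$ is a game tree over $Ac$ obtained as follows.

- Each $v\in V$ is replaced by a *chain* of nodes whose labels spell a word of type $\lambda(v)$. Each node of the chain, except the last one $\hat v$, has the next one as its only child.
- If $\delta(v,d)\in V$, then $d$ leads from $\hat v$ to the first node of the chain of $\delta(v,d)$.
- If $\delta(v,d)$ is an exit $t$, then $d$ leads from $\hat v$ to the root of a $k$-flat subtree of type $t$. Decisions with the same exit may or may not lead to the same child.

A type $t\in\mathit{Inf}_k$ also counts as a *trivial* skeleton. Its expansions are all the $k$-flat trees of type $t$. We write $T\approx_kT'$ if $T$ and $T'$ are expansions of a common $k$-skeleton.

Every game tree $T$ expands a canonical skeleton $\mathrm{sk}_k(T)$. If $T$ is $k$-flat, this skeleton is its type. Otherwise, let $[w]$ be the type of $w$ if $w$ is flat, and $w$ itself if not. A *fork* is a non-flat node $v$ at which $[\delta(v,d)]$ takes at least two values.

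Consider a non-flat node that is not a fork. Its children cannot all be flat of the same type, since it would then be flat. So it has a single child, which is not flat. An infinite succession of such nodes would be flat, so a fork is eventually reached. As non-flat nodes are closed under ancestors, they split into chains, each ending at its only fork. We take the forks as the nodes of $\mathrm{sk}_k(T)$, and read off $\lambda$ and $\delta$ from $T$.

**Definition 6 (MSO with strategies).** The logic MSOS is interpreted on non-trivial $k$-skeletons. It has Boolean connectives, quantifiers over sets $Z\subseteq V$, and quantifiers over strategies $x:V\to Ac$. Its atoms are:

- $Z\subseteq Z'$;
- $\mathrm{lab}_s(Z)$: all nodes of $Z$ have label $s$;
- $\mathrm{next}_{\bar x}(Z,Z')$: $\delta(v,\bar x(v))\in Z'$ for some $v\in Z$;
- $\mathrm{exit}_{\bar x,t}(Z)$: $\delta(v,\bar x(v))=t$ for some $v\in Z$.

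A class of $k$-skeletons is *MSOS-definable* if its non-trivial members are the models of an MSOS sentence.

Single nodes, the child relation and the root are definable in the usual way.

**Theorem 1.** *A property $L$ is definable in SL iff there are $k$ and an MSOS-definable class $\mathcal K$ of $k$-skeletons such that $L=\{T:\mathrm{sk}_k(T)\in\mathcal K\}$. Both translations are effective.*

The theorem follows from three propositions.

**Proposition 1.** *An SL or USL sentence with at most $n$ nested temporal operators is invariant under $\approx_k$ for all $k\ge2n+2$.*

*Proof.* Let $T$ and $T'$ expand $S$, and let $j\le k$. A node of $T$ and a node of $T'$ *$j$-match* in two cases:

- they lie in the chains of the same $v\in V$, and the words read from them to the ends of these chains are $j$-equivalent;
- they both lie outside the chains, and their traces are $j$-equivalent.

Cut a path into *segments*: its intersections with the successive chains, followed by the infinite remainder if it leaves the chains. Two paths *$j$-match* if they meet the chains of the same nodes of $V$ and corresponding segments carry $j$-equivalent words. Two contexts *match* if corresponding strategies agree at every $\hat v$ and, for USL, the commitments are equal. We have three facts.

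(a) The first nodes of $j$-matching paths $j$-match.

(b) For $j$-matching nodes and matching contexts, every outcome on one side $j$-matches an outcome on the other. Indeed, take the same decisions at the nodes $\hat v$. Corresponding complete chains are $k$-equivalent, and so are all traces that follow the same exit.

(c) Let $\pi$ and $\pi'$ be $(j+2)$-matching paths. Then their suffixes $\pi_{\ge1}$ and $\pi'_{\ge1}$ $j$-match. Moreover, for every $i$ there is $i'$ such that $\pi_{\ge i}$ and $\pi'_{\ge i'}$ $j$-match, and each $\pi'_{\ge h'}$ with $h'<i'$ $j$-matches some $\pi_{\ge h}$ with $h<i$. The symmetric statement also holds.

To see (c), play the Ehrenfeucht–Fraïssé game with $j+2$ rounds on corresponding segments. The first position must be answered by the first position, which gives the first assertion. For the second, answer $i$ by $i'$ in the game on its segment. Answer $h'$ by a second round of that game if it lies in the same segment, and by the game on its own segment otherwise. At least $j$ rounds remain in each case.

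We now show by induction that a formula of temporal depth at most $n$ has the same value on $(2n+2)$-matching nodes, or paths, under matching contexts. Nodes that 2-match have the same label. For a quantifier, copy the values of the witness at the nodes $\hat v$ and extend them arbitrarily. An SL binder preserves matching of contexts. A USL binder or unbinder is handled by (b), and the temporal operators by (a), (b) and (c). Finally, the roots $k$-match. ∎

Choose a word in each type of $\mathit{Fin}_k$. For each type of $\mathit{Inf}_k$, choose a finite lasso of states that spells a word of this type. Let $N(S)$ be the CGS obtained from $S$ by using these words for the chains and sending each exit to its lasso. Its game tree is an expansion of $S$.

**Proposition 2.** *For every sentence $\varphi$ of SL or AMC and every $k$, the class $\{S:N(S)\models\varphi\}$ is effectively MSOS-definable.*

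*Proof.* Chains have bounded length. So a set of states of $N(S)$ is coded by a tuple of subsets of $V$ and a subset of the fixed finite set of lasso states.

Decisions matter only at the states $\hat v$, and each of these has a unique history. Hence a strategy matters only through a map $V\to Ac$. The value of a subformula depends only on these maps and on the current state.

The successor function induced by a profile is definable from $\mathrm{next}$ and $\mathrm{exit}$. For SL, rename variables apart and keep track of the bindings during the translation. Then $\mathbf X$ and $\mathbf U$ have their usual MSO definitions. For AMC, $\langle A\rangle$ is an existential quantification over strategies for $A$ followed by a universal one for the other agents. Fixed points are defined by set quantifiers. ∎

**Proposition 3.** *If $\mathcal K$ is an MSOS-definable class of $k$-skeletons, then $\{T:\mathrm{sk}_k(T)\in\mathcal K\}$ is effectively definable in SL.*

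*Proof.* By (T2), each $t\in\mathit{Inf}_k$ is defined by an LTL formula $\theta_t$. Put

$$\mathrm{flat}:=\mathbf{AG}\bigvee_t\mathbf A\theta_t,\qquad \mathrm{flat}_t:=\mathrm{flat}\wedge\mathbf A\theta_t,\qquad \mathrm{mark}:=\mathbf{EF}\bigvee_t\big((\bar y)\theta_t\wedge\neg(\bar z)\theta_t\big).$$

The value of $\mathrm{mark}$ at $w$ depends only on the values of $\bar y,\bar z$ in the subtree of $w$. It is false if they agree there. It can be made true if $w$ is not flat. Define

$$\begin{aligned}\mathrm{same}(\bar x,\bar x'):={}&\bigvee_t\big((\bar x)\mathbf X\,\mathrm{flat}_t\wedge(\bar x')\mathbf X\,\mathrm{flat}_t\big)\\&\vee\Big((\bar x)\mathbf X\neg\mathrm{flat}\wedge[\![\bar y]\!][\![\bar z]\!]\big((\bar x)\mathbf X\,\mathrm{mark}\to(\bar x')\mathbf X\,\mathrm{mark}\big)\Big).\end{aligned}$$

Let $w,w'$ be the children selected by $\bar x,\bar x'$. We claim that this formula holds iff $[w]=[w']$. This is clear if $w$ is flat or $w=w'$. Otherwise the two subtrees are disjoint, so $\mathrm{mark}$ can be made true at $w$ and false at $w'$.

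Forks are therefore defined by

$$\mathrm{fork}:=\neg\mathrm{flat}\wedge\langle\!\langle\bar x\rangle\!\rangle\langle\!\langle\bar x'\rangle\!\rangle\neg\mathrm{same}(\bar x,\bar x').$$

To a set variable $Z$ associate two fresh profiles, and put $\mathrm{in}_Z:=\mathrm{fork}\wedge\mathrm{same}(\bar x_Z,\bar x'_Z)$. At each fork we may choose freely whether $\mathrm{same}$ holds. So $\mathrm{in}_Z$ ranges over all sets of forks.

We translate a quantifier over $Z$ by quantifiers over these two profiles, and a strategy quantifier by itself. The atoms are translated as follows, all formulas being evaluated at the root:

$$\begin{aligned}Z\subseteq Z'&\ \mapsto\ \mathbf{AG}(\mathrm{in}_Z\to\mathrm{in}_{Z'}),\\ \mathrm{next}_{\bar x}(Z,Z')&\ \mapsto\ \mathbf{EF}\big(\mathrm{in}_Z\wedge(\bar x)\mathbf X(\neg\mathrm{fork}\ \mathbf U\ \mathrm{in}_{Z'})\big),\\ \mathrm{exit}_{\bar x,t}(Z)&\ \mapsto\ \mathbf{EF}\big(\mathrm{in}_Z\wedge(\bar x)\mathbf X\,\mathrm{flat}_t\big),\\ \mathrm{lab}_s(Z)&\ \mapsto\ \xi\wedge\mathbf{AG}(\mathrm{fork}\to\mathbf{AX}\,\xi).\end{aligned}$$

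Here $\xi:=\mathbf A\big((\neg\mathrm{fork}\ \mathbf U\ \mathrm{in}_Z)\to\eta_s\big)$. The formula $\eta_s$, given by (T2), is an LTL formula over $At$ and $\mathrm{fork}$. It says that the word read up to and including the first fork has type $s$. The last translation is correct because chains start at the root or at children of forks.

If $\Phi^*$ is the translation of the sentence defining $\mathcal K$, the required sentence is $(\neg\mathrm{flat}\wedge\Phi^*)\vee\bigvee_{t\in\mathcal K\cap\mathit{Inf}_k}\mathrm{flat}_t$. ∎

*Proof of Theorem 1.* One direction is Proposition 3. For the other, let $\varphi$ be an SL sentence and take $k$ from Proposition 1. Then $T\models\varphi$ iff $N(\mathrm{sk}_k(T))\models\varphi$, and Proposition 2 applies. ∎

## 4 Flat trees and automata

In Sects. 4 and 5, all game trees are over a fixed finite set $Ac$. Each node $v$ then determines a partition $\Pi_v$ of $Dc$, whose blocks correspond to its children.

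A *parity tree automaton* $\mathcal A$ has a finite set $Q$ of states and a priority map $\Omega:Q\to P=\{0,\dots,m_0\}$. Its transitions have the form $(q,b,\Pi,(q_J)_{J\in\Pi})$, with $b\in\Sigma$ and $\Pi$ a partition of $Dc$. A run uses, at each node $v$, a transition with $b=\ell(v)$ and $\Pi=\Pi_v$. It is accepting if, on every path, the largest priority seen infinitely often is even.

A property is *regular* if it is accepted from some state of such an automaton. By Rabin's theorem [20], these are effectively the properties definable in MSO with one successor relation per decision, and their emptiness is decidable. Sentences of SL, USL and AMC define regular properties, since strategies and multi-strategies are now tuples of sets of nodes.

For $t\in\mathit{Inf}_k$, let $W_t$ be the set of states from which $\mathcal A$ accepts some $k$-flat tree of type $t$. Put

$$\mathcal W_k=\{X\subseteq Q: X\subseteq W_t\text{ for some }t\in\mathit{Inf}_k\}.$$

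Each $W_t$ is computable, because flatness is regular. A $(k+1)$-flat tree is $k$-flat, so the families $\mathcal W_k$ decrease to a limit $\mathcal W_\infty$. The aim of this section is to compute that limit.

Let $D$ be a finite lattice and $f:D\to D$ be monotone. Take $n\ge1$ with $f^n$ idempotent. Define $f^\sharp(X)$ as the least $X'\ge f^n(X)$ such that $f(X')\le X'$. The map $f^\sharp$ is monotone.

Moreover, *$f^\sharp(X)$ is a fixed point of $f$*. Indeed, $X'=f^\sharp(X)$ lies above $f^{2n-1}(X)$, so $f(X')\ge f^n(X)$. Also $f(f(X'))\le f(X')$. Minimality gives $f(X')=X'$.

**Proposition 4.** *Let $\Lambda$ be a finite alphabet and $(f_b)_{b\in\Lambda}$ be monotone maps on $D$. Let $\mathcal F$ be the least set that contains them and the identity and is closed under composition and $\sharp$. Let $Y\subseteq D$ be closed under all maps of $\mathcal F$. There is a map $\rho:\Lambda^*\to\mathcal F$, with FO-definable fibres, such that on $Y$*

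$$\mathrm{id}\le\rho(\varepsilon)\qquad\text{and}\qquad f_b\circ\rho(u)\le\rho(bu)\quad\text{for all }b\in\Lambda,\ u\in\Lambda^*.$$

*Proof.* We use induction on $(|Y|,|\Lambda|)$, ordered lexicographically.

Suppose first that every $f_b$ permutes $Y$. Then $f_b^\sharp\ge\mathrm{id}$ on $Y$. Among the $g\in\mathcal F$ with $g\ge\mathrm{id}$ on $Y$, choose one whose restriction to $Y$ is maximal. Since $f_b^\sharp\circ g\ge g$ on $Y$, equality holds there. Values of $f_b^\sharp$ are fixed by $f_b$, so $f_b\circ g=g$ on $Y$. We take $\rho$ constant with value $g$.

Otherwise, $Y'=f_c(Y)$ is a proper subset of $Y$ for some letter $c$. Induction gives a map $\rho_0$ for $Y$ and the alphabet $\Lambda_0=\Lambda\setminus\{c\}$. Consider the new alphabet

$$\Gamma=\{f_c\circ\rho_0(u):u\in\Lambda_0^*\}\subseteq\mathcal F,$$

in which each letter stands for itself as a map.

Every map generated by $\Gamma$, other than the identity, sends $Y$ into $Y'$. This is clear for generators and compositions. If it holds for $g$ and $X\in Y$, then $g^\sharp(X)$ belongs to $Y$ and is fixed by $g$, so it lies in $g(Y)\subseteq Y'$. Thus induction gives a map $\rho_1$ for $Y'$ and $\Gamma$.

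Put $\rho=\rho_0$ on $\Lambda_0^*$. For $u=u_0cu_1\cdots cu_n$ with $n\ge1$ and $u_i\in\Lambda_0^*$, let $\gamma_i=f_c\circ\rho_0(u_i)$ and

$$\rho(u)=\rho_0(u_0)\circ\rho_1(\gamma_1\cdots\gamma_{n-1})\circ\gamma_n.$$

The fibres are FO-definable. Each $\rho_0(u_i)$ is defined by relativizing to a maximal $c$-free block. The middle factor is defined by relativizing to the occurrences of $c$ other than the last, the $i$-th being read as $\gamma_i$.

For $b\ne c$, the required inequality follows from that for $\rho_0$. For $b=c$ and $n\ge1$, recall that $\gamma_n(Y)\subseteq Y'$. Hence, on $Y$,

$$f_c\circ\rho(u)=\gamma_0\circ\rho_1(\gamma_1\cdots\gamma_{n-1})\circ\gamma_n\le\rho_1(\gamma_0\cdots\gamma_{n-1})\circ\gamma_n\le\rho(cu),$$

where the last step uses $\rho_0(\varepsilon)\ge\mathrm{id}$. For $b=c$ and $u\in\Lambda_0^*$, we have $f_c\circ\rho(u)=\gamma_0\le\rho_0(\varepsilon)\circ\rho_1(\varepsilon)\circ\gamma_0=\rho(cu)$. ∎

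We apply this to the lattice $D$ of subsets of $P\times Q$. For $b\in\Sigma$, let $f_b(X)$ be the set of pairs $(m,q)$ for which some transition $(q,b,\Pi,(q_J))$ satisfies

$$(\max(m,\Omega(q)),\,q_J)\in X\quad\text{for all }J\in\Pi.$$

These maps are monotone, but they need not preserve unions. Let $\mathcal F^+$ be their closure under composition and $\sharp$. It is finite and computable.

For $f,g\in\mathcal F^+$, consider the following finite parity game. From a state $q$, Eve chooses a set $X$ with $(0,q)\in f(X)$ in the first round, and with $(0,q)\in g(X)$ in later rounds. She loses if there is none. Adam then chooses $(m,q')\in X$. The priority $m$ is emitted and the game continues from $q'$. Eve wins an infinite play if the largest priority emitted infinitely often is even. Adam can always move, since all maps of $\mathcal F^+$ send $\emptyset$ to $\emptyset$. Let $\mathrm{Win}(f,g)\subseteq Q$ be the set of states from which Eve wins.

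**Proposition 5.** *$\mathcal W_\infty$ consists of the subsets of the sets $\mathrm{Win}(f,g)$ with $f,g\in\mathcal F^+$. In particular, it is computable.*

*Proof.* A *piece from $(m,q)$* is a finite partial run of $\mathcal A$, with state $q$ at the root and at least one inner node. Its leaves carry states but no letters. Each node receives a *pair*, made of the maximum of $m$ and of the priorities strictly above it, and of its own state. The piece *ends in $X$* if the pairs of all its leaves belong to $X$.

*Each $\mathrm{Win}(f,g)$ belongs to every $\mathcal W_k$.* Fix $k$. Call a piece *uniform* if, for each inner node, all words read from it to the leaves have the same $k$-type. The type of the piece is the one at its root. We claim that every $f\in\mathcal F^+$ has a type $s_f\in\mathit{Fin}_k$ with the following property:

> whenever $(m,q)\in f(X)$, some uniform piece of type $s_f$ from $(m,q)$ ends in $X$.

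For $f_b$, use one transition. For $f\circ g$, take a piece for $f$ ending in $g(X)$ and graft pieces for $g$ on its leaves. The result is uniform of type $s_fs_g$.

For $f^\sharp$, take $n\ge2^k$ with $f^n$ idempotent. Then $f^\sharp(X)=\bigcup_iX_i$, where $X_0=f^n(X)$ and $X_{i+1}=X_i\cup f(X_i)$. By the case of composition, pairs in $X_0$ have uniform pieces of type $s_f^n$ ending in $X$. By induction so do pairs in $X_{i+1}$: graft again, and use $s_fs_f^n=s_f^n$ from (T1). This proves the claim.

Now let $q\in\mathrm{Win}(f,g)$, and follow a winning strategy of Eve. Whenever she plays $X$, graft the corresponding piece ending in $X$, and treat the pair of each leaf as a reply of Adam. This builds a game tree with an accepting run from $q$. From any node, every trace consists of a word of a fixed type followed by infinitely many words of type $s_g$. So the tree is $k$-flat. Its type is that of the words in $s_fs_g^\omega$, which does not depend on $q$.

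*For some $l$, each $W_t$ with $t\in\mathit{Inf}_l$ is included in some $\mathrm{Win}(f,g)$.* Take $\rho$ from Proposition 4, with $Y=D$. Replace it by the map $\varepsilon\mapsto\mathrm{id}$, $bu\mapsto f_b\circ\rho(u)$. This preserves the inequalities and FO-definability, and non-empty words now have their values in $\mathcal F^+$. Choose $j\ge 1$ such that $\rho(u)$ depends only on the $j$-type of $u$.

Call $e\in\mathit{Fin}_j$ *idempotent* if $ee\subseteq e$, and let $e^\omega$ be the set of infinite products of words of $e$. For such an $e$ and for $j$-types $y,h,r$ of finite words, define $H(y,h,e,r)$ as follows. It is the set of infinite words $bz$, with $b\in\Sigma$, such that:

- $z$ has a factorization $z'z''$ in which $ybz'$ has type $h$ and $z''\in e^\omega$;
- the shortest such $z'$ has type $r$.

By (T3), the finitely many sets $e^\omega$, $se^\omega$ and $H(y,h,e,r)$, with $s\in\mathit{Fin}_j$, are FO-definable. Let $l$ exceed the quantifier ranks of their definitions.

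Let $t\in\mathit{Inf}_l$. By Ramsey's theorem, some word of $t$ lies in a set $se^\omega$ with $e$ idempotent. Hence $t\subseteq se^\omega$. We show that $W_t\subseteq\mathrm{Win}(\rho(s),\rho(e))$. Fix an $l$-flat tree of type $t$ with an accepting run.

Let $h\in\{s,e\}$, and let $v_0$ be a node, with state $q_0$, whose traces lie in $he^\omega$. On each path from $v_0$, mark the first node $w$ such that:

- the word from $v_0$ to $w$, with $w$ excluded, has type $h$;
- the trace from $w$ lies in $e^\omega$.

By flatness, the second condition depends on $w$ only, and not on the path. So every path from $v_0$ meets exactly one marked node. By König's lemma, the marked nodes are the leaves of a piece from $(0,q_0)$. Let $X$ be the set of their pairs.

Let $v$ be an inner node of this piece, and $y$ the type of the word from $v_0$ to $v$, with $v$ excluded. Take a path from $v$. The word it reads from the child of $v$ to the leaf has type $r$ iff its trace lies in $H(y,h,e,r)$. All traces from $v$ are $l$-equivalent. So this type $r(v)$ is the same for all paths from $v$, *through all its children*.

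Let $\tau(v)=\ell(v)r(v)$ for inner nodes, and let $\tau(v)$ be the type of $\varepsilon$ for leaves. Every child $w$ of $v$ then has $\tau(w)=r(v)$. We show, from the leaves upwards, that the pair of $v$ belongs to $\rho(\tau(v))(X)$. This is clear for leaves. For an inner node $v$, the pairs of all children lie in $\rho(r(v))(X)$, so the pair of $v$ lies in

$$f_{\ell(v)}\big(\rho(r(v))(X)\big)\subseteq\rho(\tau(v))(X).$$

At $v_0$ this gives $(0,q_0)\in\rho(h)(X)$.

Eve can now play as follows. She starts at the root, with $h=s$, and plays $X$. When Adam chooses a pair, she moves to a leaf that carries it. The traces from that leaf lie in $e^\omega\subseteq e\,e^\omega$, so she can continue with $h=e$. Every play follows a path of the accepting run, and emits the largest priority of each successive portion of it. Hence she wins. ∎

## 5 Deciding definability in SL

One more invariance is needed, because SL has no names for actions and cannot count their copies.

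**Definition 7.** Actions $\alpha,\beta$ are *interchangeable* at a node $v$ of a skeleton or game tree if

$$\delta(v,d[a\mapsto\alpha])=\delta(v,d[a\mapsto\beta])\quad\text{for all }a\in Ag,\ d\in Dc.$$

A *renaming* keeps the nodes and labels and replaces $\delta$ by $\delta'(v,d)=\delta(v,g_v\circ d)$. Here each $g_v:Ac\to Ac$ is a map whose range meets every class of interchangeable actions at $v$. A trivial skeleton is its own only renaming.

SL on game trees and MSOS on skeletons are invariant under renaming. Indeed, pair a strategy $x$ of the original structure with a strategy $x'$ of the renaming if $x(v)$ and $g_v(x'(v))$ are always interchangeable. Every strategy on either side has a partner, and paired profiles select the same successors.

A sentence *separates* $L_1$ from $L_2$ if it is true on $L_1$ and false on $L_2$. We say that $(L_1,L_2)$ is *$k$-linked* if some $k$-skeleton has an expansion in $L_2$ and has a renaming with an expansion in $L_1$.

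Let $L_1,L_2$ be regular. We may assume that they are accepted by one automaton $\mathcal A$, from states $q_1,q_2$. For $s\in\mathit{Fin}_k$, let $B_s$ be the set of tuples $(q,m,q',b)$ with the following property. For some word $ub\in s$, the automaton can go from $q$ to $q'$ along single-child nodes labelled by $u$, with largest priority $m$, both ends included. The sets $B_s$ are computable.

A non-trivial skeleton $S$ has an expansion accepted from $q$ iff it has a *certificate*. A certificate gives each $v\in V$ a tuple $(q_v,m_v,q'_v,b_v)\in B_{\lambda(v)}$ and a transition $(q'_v,b_v,\Pi,(q_J))$, subject to the following conditions.

- $q_v=q$ at the root.
- The map $\delta(v,\cdot)$ is constant on each block $J\in\Pi$.
- If its value on $J$ is a child $w$, then $J$ contains all decisions leading to $w$, and $q_J=q_w$.
- If its value on $J$ is an exit $t$, then $q_J\in W_t$.
- On every infinite branch, the largest $m_v$ that occurs infinitely often is even.

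This holds because the chains and the flat subtrees of an expansion are chosen independently of one another. For a trivial skeleton $t$, the condition is just $q\in W_t$.

Certificates are MSO-definable. So, by Rabin's theorem, one can decide for each $k$ whether $(L_1,L_2)$ is $k$-linked.

**Proposition 6.** *Let $L_1,L_2$ be regular. If an SL sentence separates them, then $(L_1,L_2)$ is not $k$-linked for any sufficiently large $k$. If $(L_1,L_2)$ is not $k$-linked, then a separating SL sentence can be computed from $k$.*

*Proof.* Let $\varphi$ be a separator and $k$ be large. By Propositions 1 and 2, the value of $\varphi$ on all expansions of $S$ is given by membership of $S$ in an MSOS-definable class. This class is invariant under renaming, so the pair is not $k$-linked.

Conversely, let $\mathcal K$ be the class of $k$-skeletons that have a renaming with an expansion in $L_1$. It is MSOS-definable. To see this, quantify strategies $(y_\alpha)_{\alpha\in Ac}$ and read $y_\alpha(v)$ as $g_v(\alpha)$. Require that, for every strategy $x$ and node $v$, the action $x(v)$ is interchangeable with some $y_\alpha(v)$. The value $\delta'(v,d)$ is then accessed through the profile $(y_{d(a)})_{a\in Ag}$, so we can state that the renaming has a certificate from $q_1$.

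The property $\{T:\mathrm{sk}_k(T)\in\mathcal K\}$ contains $L_1$. It is disjoint from $L_2$ if the pair is not $k$-linked. Proposition 3 defines it in SL. ∎

**Theorem 2.** *Given a finite set $Ac$ and two regular properties of game trees over $Ac$, one can decide whether an SL sentence separates them, and compute one if so. In particular, it is decidable whether a regular property is definable in SL over $Ac$.*

*Proof.* Let $\mathcal B_k$ be the family of all subsets of the sets $B_s$, for $s\in\mathit{Fin}_k$. These families decrease to a limit $\mathcal B_\infty$.

We use Henckell's theorem in the following form [10, 19]. Given a morphism $\eta$ from $\Sigma^+$ to a finite semigroup, one can compute the sets $X$ such that, for every $k$, $X\subseteq\eta(s)$ for some $s\in\mathit{Fin}_k$. Let $\eta(ub)$ consist of $b$ and of the set of triples $(q,m,q')$ realized along $u$. This is a morphism, and $B_s$ is the union of the sets of tuples given by the elements of $\eta(s)$. Hence $\mathcal B_\infty$ is computable.

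By Proposition 5, $\mathcal W_\infty$ is computable too. We can therefore search for a $k$ such that $\mathcal B_k=\mathcal B_\infty$ and $\mathcal W_k=\mathcal W_\infty$. We then test whether $(L_1,L_2)$ is $k$-linked. If it is not, Proposition 6 gives a separator.

Suppose that it is, and let $l\ge k$. Since $\mathcal B_l=\mathcal B_k$ and $\mathcal W_l=\mathcal W_k$, there are maps $s\mapsto s^*$ and $t\mapsto t^*$ from $k$-types to $l$-types with $B_s\subseteq B_{s^*}$ and $W_t\subseteq W_{t^*}$. Apply them to the labels and exits of the two skeletons that witness the link. Certificates remain certificates. Interchangeable actions remain interchangeable, so the renaming remains a renaming. Thus the pair is $l$-linked for all $l\ge k$, and Proposition 6 excludes a separator.

Definability is separability from the complement. ∎

Separation also decides definability within any regular class $\mathcal C$ of game trees over $Ac$, such as the turn-based ones: separate $L\cap\mathcal C$ from $\mathcal C\setminus L$.

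**Corollary 1.** *There is a constant $c$ such that, over any fixed finite set of actions, every SL sentence is equivalent to one with at most $c$ nested blocks of quantifiers of the same kind.*

*Proof.* Apply Proposition 6 to the sentence and its negation. The MSOS sentence built there guesses a renaming and a certificate. It then checks local conditions and a parity condition. The automaton, the rank $k$ and the sets $Ag$ and $Ac$ affect only the lengths of the blocks and the sizes of the Boolean combinations. In Proposition 3, each quantifier becomes one block. Each atom becomes a formula with boundedly many nested blocks, since $\theta_t$ and $\eta_s$ are LTL formulas. ∎

## 6 Comparison with USL and AMC

For regular properties and for AMC, the characterization can be stated by invariance alone.

**Proposition 7.**

1. *Over arbitrary CGSs, an AMC sentence is equivalent to an SL sentence iff it is invariant under $\approx_k$ for some $k$.*
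2. *Over a fixed finite set of actions, a regular property is definable in SL iff it is invariant under renaming and under $\approx_k$ for some $k$.*

*Proof.* We have already seen that the conditions are necessary.

For (1), invariance gives $T\models\varphi$ iff $N(\mathrm{sk}_k(T))\models\varphi$. Propositions 2 and 3 conclude.

For (2), if $S'$ is a renaming of $S$, then the game tree of $N(S')$ is a renaming of that of $N(S)$. So all expansions of $S$ and of $S'$ agree on the property. Hence the property and its complement are not $k$-linked, and Proposition 6 applies. ∎

**Theorem 3.**

1. *Over arbitrary CGSs, every AMC property that is definable in USL is definable in SL.*
2. *Over a fixed finite set of actions, a USL sentence is equivalent to an SL sentence iff it is invariant under renaming. This condition is decidable, and it always holds when there are two actions.*

*Proof.* By Proposition 1, USL sentences are invariant under some $\approx_k$. Proposition 7 then gives (1) and the equivalence in (2). Theorem 2 gives decidability.

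Suppose there are two actions. If they are interchangeable at $v$, then $\delta(v,\cdot)$ is constant and $g_v$ may be replaced by the identity. Otherwise $g_v$ is a permutation. USL is invariant under permuting the actions at each node, since multi-strategies can be permuted accordingly. ∎

Up to such permutations, a renaming changes only the number of copies of each action. USL can detect this number, in accordance with the strictness result of [3]. With one agent and three actions, consider

$$\psi_5:=\langle\!\langle x\rangle\!\rangle\langle\!\langle y\rangle\!\rangle\big(\neg(a\triangleright x)\mathbf X\neg p\wedge(a\triangleright y)\mathbf Xp\wedge\neg(a\triangleright x)(a\triangleright y)\mathbf Xp\big).$$

Let the root have one $p$-child and one $\neg p$-child. By the priority rule, $\psi_5$ holds iff two actions lead to the $p$-child.

We finally remove the bound on actions for AMC. Given a map $\kappa:Ac^{Ag}\to C$, say that a coalition $A$ *forces* $U\subseteq C$ if it has a joint action all of whose completions are mapped into $U$. The next proposition is a variant of Pauly's representation theorem [18]; see also [21].

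**Proposition 8.** *Let $C$ be finite and $Ac_C=2^{Ag}\times2^C\times\{0,\dots,|C|-1\}$. For every $\kappa:Ac^{Ag}\to C$ there is $\kappa':Ac_C^{Ag}\to C$ in which each coalition forces the same sets.*

*Proof.* In a decision over $Ac_C$, call $(A,U)$ *adopted* if $A\neq\emptyset$, $A$ forces $U$ in $\kappa$, and all members of $A$ play an action $(A,U,\cdot)$. Distinct adopted pairs have disjoint coalitions.

Let $R$ be the intersection of the range of $\kappa$ with all adopted sets $U$. The union of the adopted coalitions forces $R$ in $\kappa$, so $R\ne\emptyset$. Order $C$, and let $\kappa'$ return the element of $R$ whose index is the sum of the third components, modulo $|R|$.

If $A\ne\emptyset$ forces $U$ in $\kappa$, then it does so in $\kappa'$ by adopting $(A,U)$. For $A=\emptyset$, use the fact that the range of $\kappa'$ is included in that of $\kappa$.

Conversely, let $A$ force $U$ in $\kappa'$. If $A=Ag$, the same inclusion suffices. Otherwise, let the other agents play $(\emptyset,\emptyset,i)$, for all possible values of $i$. The set $R$ is the same each time, and all its elements occur, so $R\subseteq U$. The adopted coalitions are included in $A$, so $A$ forces $R$ in $\kappa$. ∎

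**Theorem 4.** *Given an AMC sentence, one can decide whether it is equivalent to an SL sentence over all CGSs, and compute such a sentence if so.*

*Proof.* Write $\varphi_1=\varphi$ and $\varphi_2=\neg\varphi$ in positive form, using $\langle A\rangle$ and its dual. Number the modal subformulas of the two sentences by $1,\dots,n$, using different numbers for $\varphi_1$ and $\varphi_2$. Let $C=2^{\{1,\dots,n\}}$.

We claim that if $\varphi$ is not invariant under $\approx_k$, then this is witnessed over $Ac_C$. Let $T_1\models\varphi_1$ and $T_2\models\varphi_2$ expand a skeleton $S$.

We use the usual evaluation parity games. At a subformula $\langle A\rangle\psi$, the verifier chooses a set of children that $A$ can force. At the dual modality, she chooses a set whose complement $A$ cannot force. The refuter then chooses a child in that set. Fix positional winning strategies for the verifier in $T_1$ and $T_2$. Let $U_h(w)$ be the set she chooses at node $w$ for the modal subformula $h$, or $\emptyset$ if that position is not winning.

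At each node $w$ of $T_i$, colour a decision $d$ by the set of numbers $h$ of subformulas of $\varphi_i$ such that $\delta(w,d)\in U_h(w)$. At the two copies of a node $\hat v$, use the union of the two colours instead. This defines a map $\kappa_w:Dc\to C$, which is the same for both copies of $\hat v$.

Take $\kappa'_w$ from Proposition 8. Choose $r_w:Ac_C^{Ag}\to Dc$ with $\kappa_w\circ r_w=\kappa'_w$, making the same choices for both copies of $\hat v$. Replace $\delta(w,\cdot)$ by $\delta(w,r_w(\cdot))$ in $T_1$ and $T_2$, and do the same in $S$ using $r_{\hat v}$. Delete the nodes that become unreachable.

The new trees expand the new skeleton, because pruning preserves flatness and types. Each coalition forces the same sets of colours as before. So the verifier's choices, restricted to the remaining children, are still legal. They are still winning, since every new play is an old play. This proves the claim.

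Now suppose that $\varphi$ is equivalent to an SL sentence over $Ac_C$. By Proposition 1 it is invariant under $\approx_k$ over $Ac_C$, for a $k$ computable from that sentence. By the claim, it is invariant over all CGSs. Proposition 7 then gives, effectively, an equivalent SL sentence over all CGSs. The converse is immediate. It therefore suffices to apply Theorem 2 over $Ac_C$. ∎

## 7 Conclusion

We have characterized SL over concurrent game structures, and made the characterization effective for a fixed finite set of actions and for AMC. Sustainable control is definable in SL because the choices it requires are enough to store the set of nodes at which it holds.

The inexpressibility statements of [2] concern another semantics, in which a strategy selects a single choice and non-determinism lies in the model. We have not treated those models. The logic of De Giacomo, Maubert and Murano [7] tests refinement between strategies directly, without going through outcomes, so Proposition 1 does not apply to it.

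SL was compared with ATL\*, AMC and MSO in [4]. Translations of strategy logics into quantified CTL appear in [14, 15]. Coding propositions by strategies is the basis of the lower bounds in [6, 17], where the structure is designed for that purpose. Proposition 3 instead finds, in an arbitrary given structure, the nodes where this coding is possible, and Proposition 1 shows that nothing more can be expressed.

The induction in Proposition 4 is the Krohn–Rhodes scheme, as used by Wilke [24] and in the proofs of Henckell's theorem in [19, 9]. Its inequalities are those of the lattice-valued flows of Henckell, Rhodes and Steinberg [11], restricted to forward flow. An abstract operation like $\sharp$ also appears in [5]. What we need here is a bound that is preserved step by step by maps that do not preserve unions, together with its transfer to infinite trees in Proposition 5.

Several questions remain open. We have not tried to optimize the complexity of the procedures. We do not give an exact characterization of USL itself when the number of actions is unbounded. Finally, our arguments rely on perfect information, and it would be interesting to know what replaces skeletons without it.
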